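# Convergent Flows, Divergent Play and the Choice of Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose every trajectory of a projected gradient flow converges. We ask which step sizes $s_k$, common to all players and of infinite sum, pass this property on to the discrete-time process. Without constraints, in dimension at least two, vanishing steps do so for all locally Lipschitz fields and all bounded sequences iff $s_k\exp(\lambda\sum_{j<k}s_j)\to0$ for every $\lambda>0$. Sufficiency is known; we prove necessity. With box constraints, no choice of vanishing steps does so. We construct a smooth objective on the unit square, and a six-player, two-strategy game with exactly two Nash equilibria. In both, the flow converges from every initial point. Yet from 99 percent of the initial points, the discrete process fails to converge for every step sequence that has infinite sum and stays below a fixed ceiling.

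*Key words:* gradient dynamics, projection, step sizes, shadowing, noncooperative games.
*JEL classification:* C62, C72, C73.

## 1. Introduction

We pursue two aims. The first is to determine which step sizes let unconstrained gradient play inherit convergence from its continuous-time model. The second is to show that no step sizes offer that guarantee once strategies are confined to intervals.

The issue comes from Flåm (2002). His players move along their marginal payoffs and project the result onto their strategy sets. With vanishing steps of infinite sum, his Theorem 3 makes every bounded sequence converge, provided the flow has three properties. Its rest points must be *isolated*, its dynamics must be *simple* (orbits begin and end at rest points), and it must have *no cycle*. He leaves the verification of the last two in games as a challenge. Step sizes, by contrast, are at the modeler's disposal. So: *If the flow is known to converge, can sufficiently cautious steps replace isolation and acyclicity?*

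Earlier work gives reason to hope so. In general, the limit set of the discrete process is only known to be connected and chain recurrent (Benaïm 1996). But when errors decay fast enough, the process is asymptotic to a single trajectory; see Hirsch (1994), Benaïm and Hirsch (1996) and Benaïm (1999, Section 8). That argument runs the flow backwards. Projected flows resist it, because their trajectories can merge (Lahkar and Sandholm 2008).

The counterexamples we know leave the question open. In the smooth examples of Palis and de Melo (1982) and Absil et al. (2005), and in the zero-sum games of Bailey and Piliouras (2018), the flow itself fails to converge. Ríos-Zertuche (2022) obtains divergent subgradient sequences, but with a nonsmooth objective and specially chosen steps.

Section 2 shows that, without constraints, the step-size condition from shadowing theory is also necessary. Section 3 contains the main results. On a box, neither isolation nor acyclicity can be dropped from Flåm's theorem, whatever the steps. In each case one instance defeats all small step sizes at once. Section 4 gives examples that delimit the results.

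## 2. Convergent Flows and Rapid Steps

Let $X$ be a nonempty closed convex subset of a Euclidean space $\mathbb E$, and let $g:X\to\mathbb E$ be locally Lipschitz. In a game, $g$ lists the marginal payoffs. For a single agent with objective $\Pi$, it equals $\nabla\Pi$. Any $g$ fits Flåm's framework through the bifunction $\pi(x,x')=\langle x-x',g(x')\rangle$. We compare the flow
$$\dot x=P_{Tx}[g(x)] \tag{1}$$
with the process
$$x^{k+1}=P_X[x^k+s_kg(x^k)],\qquad s_k>0,\quad \sum_k s_k=\infty. \tag{2}$$
Here $P$ denotes orthogonal projection, and $Tx$ is the tangent cone of $X$ at $x$. Put $\tau_k:=s_0+\dots+s_{k-1}$. The steps *vanish* if $s_k\to0$. A sequence *diverges* if it has no limit.

Solutions of (1) are unique in forward time and depend continuously on the initial point (Aubin and Cellina 1984, Nagurney and Zhang 1996). A point $\bar x$ is at rest iff $\langle g(\bar x),x-\bar x\rangle\le0$ for all $x\in X$. On a box, (1) says that $\dot x_i=g_i(x)$, unless $x_i$ sits at an end of its interval and $g_i(x)$ points outward. In that case $\dot x_i=0$, and we say that the bound *binds*.

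**Definition 1.** (Convergent and simple dynamics) *The flow is* **convergent** *if every trajectory has a limit as $t\to+\infty$. On a compact $X$ it is* **simple** *if, in addition, every solution defined on $(-\infty,0]$ has a limit as $t\to-\infty$. A* **cycle** *is a finite closed chain of rest points joined by nonconstant solutions.*

Flåm presumes that solutions extend backwards. Under projection they need not, so we impose his requirement on all backward solutions that exist.

**Proposition 1.** (Limits are rest points) *If a sequence generated by (2) converges, its limit $\bar x$ is a rest point.*

**Proof.** For any $x\in X$, the projection inequality gives
$$2s_k\langle g(x^k),x-x^{k+1}\rangle\le\|x^k-x\|^2-\|x^{k+1}-x\|^2.$$
The right side has bounded partial sums, and $\sum s_k=\infty$. Hence $\langle g(\bar x),x-\bar x\rangle\le0$. □

**Definition 2.** (Rapid steps) *The steps are* **rapid** *if $s_ke^{\lambda\tau_k}\to0$ for every $\lambda>0$.*

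Part (a) of the next theorem is the shadowing argument of Hirsch and Benaïm cited above. We include its short proof for completeness.

**Theorem 1.** (The exact condition without constraints) *Let $X=\mathbb E$ have dimension at least two, and fix vanishing steps.*

*(a) If the steps are rapid and the flow is convergent, then every bounded sequence generated by (2) converges.*

*(b) If the steps are not rapid, there is a bounded $C^\infty$ field with convergent flow for which (2) generates a bounded divergent sequence.*

**Proof.** (a) Take a ball that contains the sequence with a margin of one. Modify $g$ outside it so that $g$ is bounded by $M$ and $L$-Lipschitz. Its flow $\Phi_t$ is then $e^{L|t|}$-Lipschitz, and $\|x^{j+1}-\Phi_{s_j}(x^j)\|\le LMs_j^2$. For $j\ge k$ put $\xi^k_j:=\Phi_{\tau_k-\tau_j}(x^j)$. Then
$$\|\xi^k_{j+1}-\xi^k_j\|\le LMs_j^2e^{L\tau_{j+1}}.$$
These bounds are summable, because $s_je^{(L+1)\tau_{j+1}}$ is bounded and $\sum s_je^{-\tau_{j+1}}\le1$. So $\xi:=\lim_j\xi^0_j$ exists, and $\|\Phi_{\tau_k}(\xi)-x^k\|$ is at most the $k$-th tail of a convergent series. Thus $\Phi_t(\xi)$ eventually stays in the ball, where it solves the original equation. It converges, and so does $x^k$.

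(b) We work in the plane, keeping any further coordinates at rest. Multiplying the field by a constant amounts to multiplying all steps by it. As the steps are not rapid, we may therefore assume that
$$\limsup_k\ s_k^2e^{\tau_k/4}=\infty. \tag{3}$$

*The field.* Write $x=(r,y)$ and $h:=1-r^2-y$. Consider
$$\dot r=\varphi:=(1-r/2)h-y,\qquad \dot y=2ry. \tag{4}$$
Then $\dot h=(r^2-2r)h$, so $H:=yh$ satisfies $\dot H=r^2H$. A bounded trajectory with $H\ne0$ has its limit set in $\{r=0\}$, and hence converges to $p:=(0,\frac12)$. A bounded trajectory with $H=0$ moves monotonically along the line $y=0$ or the parabola $h=0$, and also converges.

Let $K:=\{y\ge0,\ h\ge0\}$. Obtain $g$ by multiplying (4) by a smooth, nonnegative, compactly supported function that equals 1 on $K$. Each trajectory of $g$ is bounded and is a monotone reparametrization of a piece of a trajectory of (4). So the flow of $g$ is convergent. Its rest points in $K$ are $p$ and $(\pm1,0)$. From a point of $K$, a step of size $s$ gives exactly
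$$y^+=(1+2sr)y,\qquad h^+=\big(1+s(r^2-2r)\big)h-s^2\varphi^2. \tag{5}$$

*The initial point.* The Jacobian at $p$ has trace $-\frac14$ and determinant 2. A quadratic Lyapunov function thus yields an index $k_0$ and an open ellipse around $p$, inside $K$, with the following property. Any sequence that lies in the ellipse at some stage $k\ge k_0$ stays there and converges to $p$. Enlarge $k_0$ so that $s_k\le\frac1{10}$ for $k\ge k_0$. Since $g$ is bounded, each map $x\mapsto x+s_kg(x)$ is onto, by Brouwer's theorem. So we are free to prescribe $x^{k_0}=(0,\theta)$ with $\theta\in[\frac12,1]$.

Call $\theta$ *good* if the sequence stays in $K$ from stage $k_0$ on and converges to $p$. By (5), such a sequence has $y>0$ and $h>0$ at all these stages. Hence the good set is relatively open. It contains $\frac12$ but not 1. Let $\theta^*$ be the least value that is not good. By continuity its sequence stays in $K$, and it has $y>0$. We claim that this sequence diverges.

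Suppose it converges. The limit is not $p$. Nor is it $(1,0)$, near which $y$ increases. So it is $(-1,0)$. Put $\varepsilon:=e^{-12}/10$, and choose $k_1\ge k_0$ such that this sequence satisfies $r^k<-\frac12$ and $y^k<\varepsilon$ for all $k\ge k_1$. Choose a good $\theta_0<\theta^*$ such that both inequalities hold at stage $k_1$ for all $\theta\in[\theta_0,\theta^*]$. For every large $n$, the intermediate value theorem gives a good $\theta\in(\theta_0,\theta^*)$ with
$$\max_{k_1\le k\le n}y^k=\tfrac1{10}.$$

*The contradiction.* Follow the sequence for this $\theta$. In $K\cap\{y\le\frac1{10}\}$ we have $\varphi>\frac1{10}$ when $|r|\le\frac34$, and one step changes $r$ by at most $0.15$. So the stages $k_1,\dots,n$ fall into three consecutive phases:
$$r\le-\tfrac12,\qquad |r|<\tfrac12,\qquad r\ge\tfrac12.$$
Let $T_1,T_2,T_3$ be the sums of the $s_k$, $k<n$, over these phases. Then $T_2<12$.

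By (5), $y$ stays below $\varepsilon e^{12}=\frac1{10}$ in the first two phases, and it increases in the third. Hence $n$ belongs to the third phase, and
$$\tfrac1{10}=y^n\le\varepsilon\exp(-T_1+12+2T_3).$$
This gives $T_1\le2T_3$, so $\tau_n-\tau_{k_1}\le3T_3+12$. In the third phase $r^2-2r\le-\frac34$. Therefore
$$h^n\le e^{-3T_3/4}\le Ce^{-\tau_n/4},$$
with $C$ independent of $n$. For large $n$ it follows that $\varphi(x^n)\le-\frac1{20}$, and then (5) yields $h^{n+1}\le Ce^{-\tau_n/4}-s_n^2/400$. By (3) this is negative for some large $n$. But a good sequence cannot leave $K$. □

## 3. Gradient Dynamics under Constraints

Both constructions below use the same mechanism. A bound erases the memory of the initial point in finite time. The flow then leaves that bound along a convex curve. A discrete step follows the tangent and so falls below the curve, however short the step may be. The rest of the field amplifies the discrepancy. One-sided drift caused by convexity also drives the results of Bailey and Piliouras (2018). Here the bound ensures that no earlier displacement can offset the drift.

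We first keep acyclicity and give up isolation.

**Theorem 2.** (Isolation cannot be traded for step sizes) *There is a $C^\infty$ function $\Pi$ on $X=[0,1]^2$ such that $g=\nabla\Pi$ has simple dynamics and no cycle, and the following holds. For every choice of steps $s_k\le1$ in (2), the sequence clusters at every point of the edge $\{1\}\times[0,1]$,*

*(a) whenever $x^0\in[0,0.99]\times[0,1]$, and*

*(b) for almost every $x^0\in X$.*

**Proof.** *The blocks.* Write $x=(r,y)$. Choose disjoint closed intervals $J_1<J_2<\cdots$ in $(0.99,1)$ that accumulate at 1. Cut $J_j$ into a *head*, a *middle* and a *tail*, each of length $\lambda_j$. Let
$$f_j(r,y):=F_j(r)+yG_j(r),$$
where $G_j$ is smooth, zero outside $J_j$, nonzero in its interior, monotone on the head and on the tail, and constant on the middle. The blocks take turns, in this order, at being *lifts*, *drops* and *traps*. We omit the index $j$ where possible.

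For a lift, let $G=2/\lambda$ on the middle. For a drop, let $G=-2/\lambda$ there. In both cases put $F'=1+(G')^2$, so that $\partial_rf\ge\frac34$.

For a trap, let $G=\frac12$ on the middle and $0\le G'\le1/\lambda$ on the head. Put $\gamma(r):=\int_0^rG$. Let $F'=1-\gamma G'$ on the head and $F'=1+(G')^2$ elsewhere. Since $\gamma\le\lambda/2$ on the head, $\partial_rf\ge\frac12$. Over head and middle, $\gamma$ is convex and less than 1, and
$$\nabla f=(1-hG',\,G),\qquad h:=\gamma(r)-y. \tag{6}$$
So the graph of $\gamma$ is an integral curve there.

Next we put a rest point on that graph. Let $q$ be its point above the centre of the middle. Use orthonormal coordinates $(\sigma,\eta)$ centred at $q$, with the $\sigma$-axis pointing along $(1,\frac12)$. Over the middle, $f=\text{const}+\kappa\sigma$ with $\kappa=\sqrt5/2$. Choose smooth functions $\alpha,\beta\ge0$ such that

- $\alpha(0)=1$, $\alpha<1$ elsewhere, and $\eta\alpha'(\eta)\le0$;
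- $\beta'(0)=1$, and $\beta'<1$ elsewhere.

Take their supports so small that the support $N$ of $\beta(\sigma)\alpha(\eta)$ lies in the interior of the rectangle above the middle. Subtract $\kappa\beta(\sigma)\alpha(\eta)$ from $f$. Over the middle we now have
$$\partial_\sigma f=\kappa(1-\beta'\alpha)\ge\kappa(1-\alpha(\eta)),\qquad \eta\,\partial_\eta f\ge0. \tag{7}$$
Moreover, $\partial_\sigma f$ vanishes only at $q$, and $\partial_\eta f=0$ on the graph $\eta=0$.

*The objective.* Choose smooth functions $\chi_j(r)\ge0$, equal to 1 near $J_j$ and supported strictly between the neighbouring blocks, such that $\sum_j\chi_j>0$ on $[0,1)$. Since $\nabla f_j=(1,0)$ outside $J_j$, the field $\chi_j\nabla f_j$ is the gradient of a smooth function $\Pi_j$. Put $\Pi:=\sum_j\delta_j\Pi_j$, with weights $\delta_j>0$ to be chosen.

The ends of all heads, middles and tails cut $\{r<1\}$ into vertical *strips*. Assign each dividing line to the strip on its left. Take the $\delta_j$ so small that

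- the series converges in every $C^n$, and $\|\nabla^2\Pi\|\le\frac12$;
- on each strip, $\|\nabla\Pi\|$ is less than half the width of the next strip;
- on each set $N$, $\|\nabla\Pi\|$ is less than the distance from $N$ to the boundary of its strip.

The last two requirements put only finitely many conditions on each $\delta_j$. We have $\nabla\Pi=0$ on $\{r=1\}$, and $\partial_r\Pi>0$ at all other points outside the sets $N$.

*The flow.* Trajectories pass the strips from left to right and never return. One that crosses a whole drop leaves it with $y=0$. By (6) and uniqueness, it then follows the graph of $\gamma$ in the next trap and never passes $q$. Hence every solution in $\{r<1\}$ stays in one strip for all large $t$. If it extends to $-\infty$, it also stays in one strip for all early $t$.

That strip must be the middle of a trap, since elsewhere $\dot r$ is bounded away from zero. During such a stay the solution avoids the top edge at remote times, because contact would carry it out within bounded time. So it follows $\nabla\Pi$, and $\sigma$ is monotone and bounded. As $\dot\sigma$ is uniformly continuous, it tends to 0. By (7) the solution tends to $q$. Thus the dynamics are simple. There is no cycle, because $\frac d{dt}\Pi=\|\dot x\|^2$.

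*The discrete process.* A sequence with $r^0<1$ also passes the strips in order, and it enters each within its first half. It leaves every strip that is not the middle of a trap.

It leaves such a middle too if $h\ne0$ at some stage there. Indeed, if it reaches the top edge, it stays on that edge and moves right. Otherwise the projection is inactive. Then by (7), $\eta$ moves away from 0 or stays put, and $\sigma$ gains at least a fixed positive multiple of $s_k$ at each stage.

While the sequence crosses the middle of a lift or a drop, $r$ gains more than $\lambda/2$, and each unprojected step has slope $\pm2/\lambda$. So after crossing a lift it has $y=1$, and after crossing a drop it has $y=0$. It thus enters the head of the next trap with $h=\gamma(r)>0$. By (6) and the convexity of $\gamma$, a step taken from the head gives
$$h^+\ \ge\ \gamma+s\delta G(1-hG')-(y+s\delta G)\ =\ (1-s\delta GG')h\ >\ 0,$$
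because $\delta G'=\partial_r\partial_y\Pi\le\frac12$. So the sequence reaches the middle with $h>0$ and passes the trap.

Consequently, a sequence that crosses one drop crosses all later blocks. Then $r^k\to1$, and $y^k$ takes both values 0 and 1 infinitely often. Also $\|x^{k+1}-x^k\|\to0$. This proves (a).

For (b), fix the steps and consider a sequence that never leaves some trap. It has $h=0$ in the middle of that trap, and it started no further left than the preceding drop. The projection was never active. Indeed, projection onto the bottom edge in the drop would give $h>0$ in the trap, and projection onto the top edge in the trap would give $h<0$. So some finite composition of the maps $x\mapsto x+s_k\nabla\Pi(x)$ sends $x^0$ to the graph of $\gamma$. These maps have Lipschitz inverses. As in Lee et al. (2016), such $x^0$ therefore lie in a countable union of null sets. □

We now keep isolation and give up acyclicity. Six players choose numbers $c,y,w,u_1,u_2,v$. Put $m:=(u_1+u_2)/2$. Their intervals and marginal payoffs are as follows.

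| Choice | Interval | Marginal payoff |
|---|---|---|
| $c$ | $[-10^4,\,2]$ | $1-2500\,m$ |
| $y$ | $[0,2]$ | $c$ |
| $w$ | $[0,\frac1{10}]$ | $c-y-\frac12-v$ |
| $u_1$ | $[0,3]$ | $2u_2-v+w$ |
| $u_2$ | $[0,3]$ | $2u_1-v+w$ |
| $v$ | $[0,7]$ | $m-1$ |

No marginal payoff depends on the player's own choice. Map each interval affinely onto $[0,1]$ and divide the marginal payoff by the length of the interval. This preserves (1) and (2), with the same steps. The payoffs $\pi_i:=x_ig_i(x_{-i})$ then define a finite game $\Gamma$ with two pure strategies per player and bilinear interaction. We keep the coordinates of the table, in that order, and put
$$\bar x:=(2,2,0,0,0,0),\qquad \hat x:=(-10^4,0,0,1,1,2).$$

The roles are these. The variable $c$ is a clock, and $y$ integrates it. If $y$ lags behind $c^2/2$ near $c=1$, the alarm $w$ turns positive. Any alarm sets off a large excursion of $(u_1,u_2,v)$, which rewinds the clock.

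Write $z:=v-m-1$ and $d:=m-1$. While no bound on $u_1,u_2,v$ binds,
$$\dot z=z-w,\qquad \dot d=d-z+w. \tag{8}$$

**Proposition 2.** (The flow of $\Gamma$) *Every trajectory either reaches $\bar x$ in finite time or converges to $\hat x$. The dynamics are simple, and $\bar x,\hat x$ are the only Nash equilibria.*

**Proof.** *Step 1: the lag disappears.* Let $D:=\{y\ge\frac12\max(c,0)^2\}$. Outside $D$ we have $c>0$ and $y<2$, so
$$\dot y=c,\qquad \tfrac d{dt}\big(y-\tfrac12c^2\big)=c(1-\dot c)\ge0.$$
Hence $D$ is forward invariant. If a solution stayed outside $D$ on a half-line, $c$ would be integrable there and, being Lipschitz, would tend to 0. In forward time this is impossible, since $y$ increases strictly. In backward time it is impossible, since $y-\frac12c^2$ would stay below a negative constant. So every trajectory eventually lies in $D$, and a solution on $(-\infty,0]$ always does. On $D$ we have $c-y-\frac12\le0$, whence $g_w\le-v\le0$.

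*Step 2: the alarm stops.* Suppose that $w>0$ on a half-line during which the solution lies in $D$. Then $v$ is integrable there, so $v\to0$. Since $\dot v\ge m-1$ when $v<7$, and $m$ is Lipschitz, we get $\limsup m\le1$. At remote times, therefore, $u_1,u_2<3$ and
$$\dot m\ge2m-v+w.$$
In backward time $w$ is bounded away from 0, and this inequality contradicts the boundedness of $m$. In forward time it forces $m\to0$. Then $v=0$ eventually, so $\dot m\ge w>0$, again a contradiction. Thus $w=0$ eventually on every trajectory, and $w\equiv0$ on every solution defined on $(-\infty,0]$.

*Step 3: the excursion ends.* From now on $w=0$, so $(u_1,u_2,v)$ evolves autonomously. The gap $|u_1-u_2|$ decays at least at rate 2, since the bounds can only reduce it. So we may assume $|u_1-u_2|\le\epsilon:=e^{-30}$. We record six facts.

1. If $u_1=u_2=0$, they remain so, and $v$ reaches 0 within 7 time units.
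2. If $z>0$, some $u_i$ reaches 0, and within bounded time if $z\ge2$. Indeed, suppose both stay positive. The bounds $u_i\le3$ and $v\ge0$ only raise $\dot z$, while $v=7$ implies $z\ge3$. So $\dot z\ge z$ as long as $z<3$. Hence $z$ reaches 3 and stays at least 3, after which $\dot m\le d-z\le-1$.
3. If $u_1=u_2=3$, they stay there until $v\ge6$, which takes at most 3 time units. Then $z\ge2$. As they remain equal, facts 2 and 1 lead to the origin.
4. If some $u_i=3$ and $v\le4$, then $v\le5$ for half a time unit. Meanwhile both marginal payoffs exceed $\frac12$. So both $u_i$ reach 3, and fact 3 applies.
5. If $v=0$ and $0<m\le1$, then $\dot m=2m$ and $v=0$ until $m=1$. Counting time from that instant, (8) gives $m=1+2te^t$ and $v=2+2(t-1)e^t$. So some $u_i$ reaches 3 before $t=1$, with $v<2$, and fact 4 applies.
6. If some $u_i=0$, then for the next 14 time units $\max u_i\le\epsilon e^{28}<\frac12$. So $v$ reaches 0 in that time, and fact 1 or 5 applies.

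Suppose $(u_1,u_2,v)$ never reaches the origin. Then both $u_i$ stay positive by fact 6. So $z\le0$ by fact 2, which gives $v\le4$. Hence both $u_i<3$ by fact 4, and by fact 5 the bound $v\ge0$ never binds. Thus (8) holds forever with $w=0$. Its only bounded solution is $z=d=0$, so $(u_1,u_2,v)\to(1,1,2)$.

*Step 4: backward limits.* On $(-\infty,0]$ the bounded gap $|u_1-u_2|$ must vanish identically. If $m=0$ at arbitrarily early times, then $m\equiv v\equiv0$ by fact 1. Otherwise, facts 2 and 3 exclude $m=3$ and $v=7$ at all early times. By fact 5, two cases remain. Either $v=0$ and $\dot m=2m$ at all early times, or (8) holds at all early times. So $(m,v)$ tends to $(0,0)$ or to $(1,2)$ as $t\to-\infty$.

In either time direction, $g_c$ therefore tends to $1$ or to $-2499$. At remote times this pins $c$, and then $y$, at the values they have in $\bar x$ or $\hat x$, respectively. Both points are at rest, and there can be no other rest point. In $\Gamma$, rest points and Nash equilibria coincide. □

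**Theorem 3.** (Acyclicity cannot be traded for step sizes) *The six-player, two-strategy game $\Gamma$ has exactly two Nash equilibria and simple dynamics. There is a set $\Omega$, comprising more than 99 percent of the volume of $X$, such that for every $x^0\in\Omega$,*

*(a) the flow reaches the pure equilibrium $\bar x$ in finite time, whereas*

*(b) the sequence (2) diverges for every choice of steps $s_k\le\frac1{100}$.*

**Proof.** Put
$$R:=\{x\in X:|z|\le\tfrac1{10},\ |d|\le\tfrac15\},\qquad \Omega:=\{x\in X:c\le-20\}\setminus R.$$
The complement of $\Omega$ has relative volume at most $\frac{22}{10002}+\frac4{15}\cdot\frac1{35}<0.01$.

*Neither process can enter $R$.* On $R$ we have $0.8\le m\le1.2$ and $1.7\le v\le2.3$. So $u_i\le2.4$, and $u_i=0$ implies $g_{u_i}\ge0.9$. Hence no bound on $u_1,u_2,v$ binds near $R$. Since $0\le w\le\frac1{10}$, equations (8) make $R$ backward invariant. As $\hat x$ is relatively interior to $R$, Proposition 2 gives (a).

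One discrete step changes $u_i$ by at most $7s_k$ and $v$ by at most $2s_k$. So if $x^{k+1}\in R$ and $u_i^{k+1}=0$, then $g_{u_i}(x^k)\ge0.9-0.16>0$. A step into $R$ is thus unaffected by the bounds on $u_1,u_2,v$, and
$$z^k=\frac{z^{k+1}+s_kw^k}{1+s_k},\qquad d^k=\frac{d^{k+1}+s_k(z^k-w^k)}{1+s_k}.$$
These formulas show that $x^k\in R$. A sequence starting in $\Omega$ therefore never enters $R$. By Proposition 1, it can converge only to $\bar x$. Suppose it does.

*An excursion rewinds the clock.* Suppose $m^k\ge\frac12$. For all $i\ge k$ with $\tau_i-\tau_k\le\frac1{28}$, we have $m^i\ge\frac14$ and hence $g_c(x^i)\le-624$. These steps sum to more than $\frac1{28}$, and $624/28>22$. So $c^j\le-20$ for some $j>k$.

*The last run of the clock.* Since $c^0\le-20$ and $c^k\to2$, there is a last stage $n$ with $c^n\le-20$. By the preceding paragraph, $m^k<\frac12$ for all $k\ge n$. Let $n'$ be the first stage with $\tau_{n'}-\tau_n\ge14$. Then $c^{n'}<-5$, and $v^k=0$ for all $k\ge n'$.

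From stage $n'$ on, $g_{u_i}\ge w\ge0$. So the $u_i^k$ are nondecreasing, and they tend to 0. Consequently
$$u_1^k=u_2^k=w^k=0\qquad\text{for all }k\ge n'. \tag{9}$$
Now $c$ gains exactly $s_k$ per step until it meets its upper bound. The steps taken while $c\le-1$ sum to more than 4, so they bring $y$ to 0.

*The alarm sounds.* Let $i$ be the first stage after $n'$ with $c^i>0$, and let $j$ be the first with $c^j\ge1$. Then $y^i=0$ and $y^j\le\sum_{k=i}^{j-1}s_kc^k$. Therefore
$$c^j-y^j\ \ge\ c^i+\sum_{k=i}^{j-1}(c^{k+1}-c^k)(1-c^k)\ >\ \int_0^1(1-c)\,dc=\tfrac12 .$$
The strict inequality holds because the middle expression is at least the upper Riemann sum of $1-c$ for the partition $0<c^i<\dots<c^{j-1}<1$. Since $v^j=0$, we get $g_w(x^j)>0$ and hence $w^{j+1}>0$. This contradicts (9). □

The ceilings on the steps in Theorems 2 and 3 are normalizations. Any vanishing sequence is bounded, and multiplying the payoffs by a small positive constant brings it below the ceiling. So for every step sequence that Flåm's Theorem 3 admits, that theorem becomes false if either isolation or acyclicity is omitted.

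## 4. Examples

**Example 1.** (*Customary step sizes*) If $ks_k\to0$, then $\tau_k=o(\log k)$ and the steps are rapid. This covers $s_k\sim1/(k\log k)$. By contrast, $s_k\sim ak^{-p}$ with $a>0$ and $0<p\le1$ is never rapid. By Theorem 1, square summability therefore does not suffice to carry convergence from flow to process, even without constraints or noise.

Theorems 2(a) and 3 hold for all steps below the ceiling simultaneously. So they also cover small constant steps, and steps chosen adaptively or with full foresight, as long as their sum is infinite.

**Example 2.** (*One variable*) Let $X$ be an interval, let $g$ be $L$-Lipschitz, and suppose $s_kL\le1$. If $g(x^k)\ge0$, then $g(x^{k+1})\ge(1-s_kL)g(x^k)\ge0$, and likewise with the signs reversed. Every sequence is then monotone, and converges if bounded. So dimension two is the least possible in Theorems 1(b) and 2.

**Example 3.** (*Replicator dynamics*) On a product of simplices, let $g$ be the replicator field of a finite game, as in Flåm's Example 9. For small steps the projection in (2) is inactive. Moreover, $X$ is invariant under the flow in both time directions. Hence the point $\xi$ in the proof of Theorem 1(a) belongs to $X$, and rapid steps do carry convergence from flow to process. The failures in Section 3 thus come from bounds that bind.

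**Example 4.** (*Attraction versus evolutionary stability*) Flåm's Theorem 1 shows that an evolutionary stable point attracts all nearby trajectories. His Theorem 2 shows that it also attracts bounded discrete sequences which keep visiting its vicinity. The second conclusion does not follow from the first. In $\Gamma$, the set $X\setminus R$ is a vicinity of $\bar x$, and every trajectory starting there reaches $\bar x$ in finite time. The sequences of Theorem 3 never leave this vicinity, yet they diverge.

Our results concern exact gradients and simultaneous moves with a common step size. Both constructions in Section 3 rely on exact coincidences, and we make no claim about generic games.

## References

[1] Absil, P.-A., R. Mahony and B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optimization* 16, 531-547.

[2] Aubin, J.-P. and A. Cellina (1984). *Differential Inclusions*, Springer-Verlag, Berlin.

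[3] Bailey, J. P. and G. Piliouras (2018). Multiplicative weights update in zero-sum games, *Proc. ACM Conference on Economics and Computation*, 321-338.

[4] Benaïm, M. (1996). A dynamical system approach to stochastic approximations, *SIAM J. Control and Optimization* 34, 437-472.

[5] Benaïm, M. (1999). Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, 1-68.

[6] Benaïm, M. and M. W. Hirsch (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications, *J. Dynamics and Differential Equations* 8, 141-176.

[7] Flåm, S. D. (2002). Equilibrium, evolutionary stability and gradient dynamics, *International Game Theory Review* 4, 357-370.

[8] Hirsch, M. W. (1994). Asymptotic phase, shadowing and reaction-diffusion systems, in *Differential Equations, Dynamical Systems, and Control Science*, Marcel Dekker, New York, 87-99.

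[9] Lahkar, R. and W. H. Sandholm (2008). The projection dynamic and the geometry of population games, *Games and Economic Behavior* 64, 565-590.

[10] Lee, J. D., M. Simchowitz, M. I. Jordan and B. Recht (2016). Gradient descent only converges to minimizers, *Proc. Conference on Learning Theory*, 1246-1257.

[11] Nagurney, A. and D. Zhang (1996). *Projected Dynamical Systems and Variational Inequalities with Applications*, Kluwer, Boston.

[12] Palis, J. and W. de Melo (1982). *Geometric Theory of Dynamical Systems*, Springer-Verlag, New York.

[13] Ríos-Zertuche, R. (2022). Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, *Mathematics of Operations Research* 47, 3184-3206.
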